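# Probabilistically Invariant Sets for Stochastic MPC from Polynomially Many Offline Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples of an iid uncertainty are needed to construct a set in which a controlled system can be kept, from each of its states, with probability $1-\varepsilon$ per step. The dynamics are known and Lipschitz in state and input, the constraint set is bounded, and the distribution is arbitrary. The maximal invariant set of the sampled system is unsuitable: for a linear system with four states, it contains a point from which it is left almost surely, however large the sample.

We prove that a bisection between inner and outer sampled sets succeeds with $\tilde O(d^4/\varepsilon)$ samples, where $d$ is the number of states and inputs. Its output contains every set that is invariant with a given margin at a risk smaller by a fixed factor. The margin enters the bound through its logarithm, and no template, horizon or contraction rate is needed. For Lipschitz dependence on $n_q$ uncertain parameters, $\tilde O(d\sqrt{n_q}/\varepsilon)$ samples suffice, which is optimal up to logarithms for fixed $n_q$. For linear systems, this gives a Stochastic MPC scheme with probabilistic recursive feasibility under unbounded uncertainty. The offline computation remains exponential in the dimension.

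## 1 Introduction

Lorenzen, Dabbene, Tempo and Allgöwer [1] showed that the uncertainty in Stochastic Model Predictive Control (SMPC) can be sampled once, before the controller is used. The scenario approach [2] certifies one optimal solution. Their bound certifies all points that satisfy the sampled constraints, with a sample size linear in the dimension. Simpler inner approximations were later developed in [3].

These results concern chance constraints with a fixed target set. Recursive feasibility is obtained in [1] by other means, namely from a robust control invariant set for a known polytope that contains all system matrices. Removing this polytope, and treating unbounded uncertainty with probabilistic guarantees of recursive feasibility, is left open there.

The appropriate notion is probabilistic invariance [4]; see [5] for related computations with a known distribution. Obtaining it from samples raises two difficulties. First, maximal invariant sets have no fixed shape, and even convex sets have infinite VC-dimension. Second, the set is its own target, so the events whose probabilities must be small depend on the samples used to estimate them.

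Earlier work avoids these difficulties in several ways. One can certify a given polytope [6], validate candidates on held-out data [7], or calibrate a parametrized tube [8]. The result then need not be close to maximal. Maximal sets of unknown systems can be approximated from sampled transitions, with bounds exponential in the state dimension [9]. One can estimate every transition probability of a finite abstraction [10], but the errors add up over the successor cells. Finally, one can draw new samples in each iteration of a recursion, as in empirical dynamic programming [11]. The invariance recursion is not discounted, however, and may take as many iterations as a grid of the state space has points.

This paper shows that nearly maximal probabilistically invariant sets have polynomial sample complexity. We assume known dynamics that are Lipschitz in state and input, bounded constraints and iid uncertainty. "Nearly maximal" allows a margin and a fixed relative loss in risk. Theorem 1 holds for an arbitrary uncertainty space. Theorem 2 assumes Lipschitz dependence on finitely many parameters. For a fixed number of them, it shows that invariance costs no more samples than the one-step constraints of [1], up to logarithmic factors. To our knowledge, no polynomial bound was previously available for this problem. Both results concern data, not computation time.

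Theorem 1 rests on a bisection argument for monotone recursions. Theorem 2 builds on ideas from differential privacy:

- multiplicative weights [12];
- the transfer from privacy to generalization [13, 14];
- charging a sample only for the alarms that involve it [15, 16];
- relative-error estimates, obtained in [17] for a fixed family of events.

Here the events are chosen adaptively, and we give a self-contained proof.

Section 2 states the problem and reduces it to a finite recursion. Section 3 opens with the counterexample, then gives the sample bounds and the SMPC scheme. Section 4 lists what remains open.

**Notation.** Norms are maximum norms, $\mathbb B$ is the closed unit ball and $\oplus$ is the Minkowski sum. For a set $\mathbb S$ of state–input pairs, $\mathbb S_x$ is its projection onto the states. The symbol $\tilde O$ hides powers of logarithms of the problem parameters.

## 2 Problem Setup and Preliminary Results

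Consider
$$x_{k+1}=f(x_k,u_k,q_k),\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m. \tag{1}$$
Write $z=(x,u)$ and $d=n+m$, where $m=0$ is allowed. The admissible pairs form a compact set $\mathbb C\subseteq[-R,R]^d$.

**Assumption 1 (Stochastic Uncertainty).** The $q_k$ are iid with an unknown distribution $\mathbb P$ on a measurable space $\mathbb Q$. The map $f$ is known and measurable in $q$. A measurable set $\mathbb Q_0\subseteq\mathbb Q$ and a constant $L\ge1$ are given such that $f(\cdot,q)$ is $L$-Lipschitz on $\mathbb C$ for all $q\in\mathbb Q_0$.

**Remark 1.** The set $\mathbb Q_0$ need not contain the support of $\mathbb P$. For $f=A(q)x+B(q)u$, one can choose any $L\ge1$ and take $\mathbb Q_0=\{q:\|[A(q)\ B(q)]\|\le L\}$. Only $\log L$ enters the sample bounds.

The second assumption is needed only for Theorem 2.

**Assumption 2 (Parametric Uncertainty).** In addition, $\mathbb Q=\mathbb R^{n_q}$, $\mathbb Q_0\subseteq[-R,R]^{n_q}$, and $f$ is $L$-Lipschitz on $\mathbb C\times\mathbb Q_0$.

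A compact set $\mathbb D\subseteq\mathbb C$ is *$\varepsilon$-invariant* if
$$\mathbb P\{f(z,q)\notin\mathbb D_x\}\le\varepsilon\qquad\forall z\in\mathbb D.$$
A compact set $\mathbb S$ is *$(\varepsilon,\eta)$-invariant* if $\mathbb S\oplus\eta\mathbb B\subseteq\mathbb C$ and
$$\mathbb P\{q\notin\mathbb Q_0\ \text{ or }\ f(z,q)\oplus\eta\mathbb B\not\subseteq\mathbb S_x\}\le\varepsilon\qquad\forall z\in\mathbb S.$$

**Design problem.** Let $\varepsilon,\delta\in(0,1)$, $\zeta\in(0,1/2]$ and $\eta\in(0,R]$ be given. From $N$ iid samples of $q$, construct a set $\mathbb D$ such that, for every $\mathbb P$, the following hold with confidence $1-\delta$:

1. $\mathbb D$ is $\varepsilon$-invariant.
2. $\mathbb D$ contains every $((1-\zeta)\varepsilon,\eta)$-invariant set.

The first requirement involves no margin. The second limits conservatism. In particular, if $\mathbb P(\mathbb Q_0)=1$, then $\mathbb D$ contains every robust control invariant set with margin $\eta$. Throughout,
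$$\ell=\lceil\log_2(8LR/\eta)\rceil.$$

### 2.1 Reduction to a Finite Recursion

We use a gridded form of the classical invariance recursion [18, 19]. Let $h=\eta/(2L)$, and let $G$ be the set of $g\in h\mathbb Z^d$ with $g\oplus h\mathbb B\subseteq\mathbb C$. Then $|G|\le(2R/h)^d<2^{d\ell}$.

For Theorem 1, put $[q]=q$. For Theorem 2, partition $\mathbb Q_0$ into cells by cubes of side $h$, and let $[q]\in\mathbb Q_0$ be a fixed representative of the cell of $q$. Counting $\mathbb Q\setminus\mathbb Q_0$ as one more cell, there are at most $\lceil 2R/h\rceil^{n_q}+1\le2^{n_q\ell}$ cells. In both cases,
$$\|f(z,q)-f(g,[q])\|\le Lh\qquad\text{for } g\in G,\ \|z-g\|\le h,\ q\in\mathbb Q_0. \tag{2}$$

For $g\in G$ and $Y\subseteq G$, define the failure event
$$F(g,Y)=\{q:\ q\notin\mathbb Q_0\ \text{ or }\ f(g,[q])\oplus Lh\mathbb B\not\subseteq(Y\oplus h\mathbb B)_x\}.$$
It is monotone:
$$Y\subseteq Y'\quad\Longrightarrow\quad F(g,Y')\subseteq F(g,Y). \tag{3}$$

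Call $Y$ *$\beta$-closed* if $\mathbb P(F(g,Y))\le\beta$ for all $g\in Y$. Starting from any $Y$, delete points that violate this inequality for the current set, one at a time, until none is left to delete. By (3), no point of a $\beta$-closed subset is ever deleted. The result is therefore the largest $\beta$-closed subset of $Y$, denoted by $\mathcal K_\beta(Y)$. Replacing $\mathbb P$ by an empirical distribution $\hat{\mathbb P}$ defines $\hat{\mathcal K}_\beta(Y)$.

**Lemma 1.** If $Y$ is $\varepsilon$-closed and contains $\mathcal K_{(1-\zeta)\varepsilon}(G)$, then $\mathbb D=Y\oplus h\mathbb B$ satisfies both requirements of the design problem.

*Proof.* Each $z\in\mathbb D$ is within distance $h$ of some $g\in Y$. By (2), $f(z,q)\in\mathbb D_x$ unless $q\in F(g,Y)$. This gives the first requirement.

Let $\mathbb S$ be $((1-\zeta)\varepsilon,\eta)$-invariant, and let $Y'$ consist of the lattice points within distance $h$ of $\mathbb S$. Then $\mathbb S\subseteq Y'\oplus h\mathbb B$, and $Y'\subseteq G$ because $2h\le\eta$. For $g\in Y'$, choose $z\in\mathbb S$ with $\|z-g\|\le h$. For $q\in\mathbb Q_0$, (2) gives
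$$f(g,[q])\oplus Lh\mathbb B\subseteq f(z,q)\oplus\eta\mathbb B.$$
Hence $Y'$ is $(1-\zeta)\varepsilon$-closed. It follows that $Y'\subseteq Y$ and $\mathbb S\subseteq\mathbb D$. ∎

## 3 Offline Sampling of Invariant Sets

The obvious way to remove the outer polytope in [1] is to replace it by the convex hull of the sampled matrices. The following example shows that this fails.

**Example 1.** Let the state be a matrix $X\in\mathbb R^{2\times2}$, with
$$X_{k+1}=P(q_k)X_k,\qquad P(q)=v(q)v(q)^\top,\qquad v(q)=[\cos q\ \ \sin q]^\top,$$
where $q$ is uniform on $\mathbb R/\pi\mathbb Z$. The constraints are $\operatorname{tr}X\ge-1$ and $|X_{ij}|\le2$. Let $\hat{\mathbb X}$ be the maximal robustly invariant set for $N$ sampled matrices. It consists of the states that satisfy the constraints under every product of these matrices.

The samples cut the circle into gaps $\Delta_i$ of total length $\pi$. Almost surely, all gaps are at most $1/4$ once $N$ is large. In that case
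$$\Psi:=\prod_i\cos\Delta_i\ge1-\tfrac12\sum_i\Delta_i^2\ge1-\frac\pi8>\frac12.$$

Take any sequence $q_1,\dots,q_k$ of sampled values, close it by $q_{k+1}=q_1$, and lift it to $\mathbb R$ with increments $|\omega_t|\le\pi/2$. The increments sum to $j\pi$ for an integer $j$, and
$$\operatorname{tr}\big(P(q_k)\cdots P(q_1)\big)=(-1)^j\prod_{t=1}^k\cos\omega_t. \tag{4}$$
If $j$ is odd, every gap is crossed at least once. Since $\cos(a+b)\le\cos a\cos b$ for $a,b\ge0$ with $a+b\le\pi/2$, the trace is always at least $-\Psi$. Products of the $P(q)$ also have entries in $[-1,1]$. Thus $X_0=I/\Psi$ belongs to $\hat{\mathbb X}$.

A new realization $q$ almost surely splits one gap into parts $a,b>0$. Apply all sampled matrices to $X_1=P(q)X_0$, in cyclic order starting after $q$. By (4), the resulting state has trace
$$-\frac{\cos a\cos b}{\cos(a+b)}=-\frac1{1-\tan a\tan b}<-(1+ab).$$
Hence *$\hat{\mathbb X}$ is left from $X_0$ with probability one*.

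A contraction margin helps only slowly. For the stable system with matrices $P(q)/(1+\eta)$, all samples contract $\hat{\mathbb X}$ by the factor $1/(1+\eta)$. Yet the set is left from $X_0$ whenever $a,b\ge\sqrt\eta$, which has probability at least $1-N\sqrt\eta$.

In this example, the target set has adapted to the samples. We next show how to prevent this with a sample size polylogarithmic in $1/\eta$.

### 3.1 A Sampling Result for Arbitrary Uncertainty

A sampled invariant set need not be invariant, but it lies between two sets that are.

**Lemma 2.** Fix $Y\subseteq G$ and $0<\Delta\le\beta\le\varepsilon$. Let $\hat{\mathbb P}$ be formed from $N_b$ iid samples. With probability at least $1-|G|\exp(-N_b\Delta^2/(3\varepsilon))$,
$$\hat{\mathcal K}_{\beta-\Delta}(Y)\subseteq\mathcal K_\beta(Y)\subseteq\hat{\mathcal K}_{\beta+\Delta}(Y).$$

*Proof.* Run the deletion procedure for $\mathbb P$ in a fixed order, and assign one event $E_g$ to each $g\in Y$:

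- If $g$ is deleted when the current set is $Y_g$, put $E_g=F(g,Y_g)$. Then $\mathbb P(E_g)>\beta$.
- If $g$ is kept, put $E_g=F(g,\mathcal K_\beta(Y))$. Then $\mathbb P(E_g)\le\beta$.

These events do not depend on the samples. By the multiplicative Chernoff bounds and a union bound, with the stated probability we have $\hat{\mathbb P}(E_g)>\beta-\Delta$ for all deleted points and $\hat{\mathbb P}(E_g)\le\beta+\Delta$ for all kept points.

The inequalities for the kept points give the second inclusion. Suppose that $W=\hat{\mathcal K}_{\beta-\Delta}(Y)$ contains a deleted point, and let $g$ be the first of these to be deleted. Then $W\subseteq Y_g$, so (3) gives $\hat{\mathbb P}(F(g,W))>\beta-\Delta$. This contradicts the definition of $W$. ∎

A sampled set can therefore be used in two ways. It is an outer bound at a slightly lower risk, and an inner bound at a slightly higher risk. The algorithm chooses the use that leaves fewer points undecided.

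**Bisection algorithm.** Put
$$r=d\ell,\qquad\Delta=\frac{\zeta\varepsilon}{2r},\qquad\beta_t=(1-\zeta)\varepsilon+2t\Delta,\qquad N_b=\left\lceil\frac{12r^2}{\zeta^2\varepsilon}\Big(r+\ln\frac{2r}\delta\Big)\right\rceil.$$
Start from $Y_0^-=\emptyset$ and $Y_0^+=G$. For $t=0,\dots,r-1$:

1. Draw $N_b$ new samples and compute $W_t=\hat{\mathcal K}_{\beta_t+\Delta}(Y_t^+)$.
2. If $|W_t\setminus Y_t^-|\le|Y_t^+\setminus W_t|$, set $(Y_{t+1}^-,Y_{t+1}^+)=(Y_t^-,W_t)$.
3. Otherwise, set $(Y_{t+1}^-,Y_{t+1}^+)=(W_t,Y_t^+)$.

Return $\mathbb D=Y_r^+\oplus h\mathbb B$.

**Theorem 1 (Arbitrary Uncertainty).** Under Assumption 1, the bisection algorithm solves the design problem with
$$N=rN_b=O\!\left(\frac{(d\ell)^3}{\zeta^2\varepsilon}\Big(d\ell+\ln\frac1\delta\Big)\right)$$
samples.

*Proof.* The set $Y_t^+$ is independent of the samples drawn in round $t$. Condition on the earlier rounds and apply Lemma 2 at the levels $\beta_t$ and $\beta_{t+1}$, both of which lie in $[\varepsilon/2,\varepsilon]$. Each application fails with probability at most $|G|e^{-r}\delta/(2r)\le\delta/(2r)$. With confidence $1-\delta$, therefore,
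$$\mathcal K_{\beta_t}(Y_t^+)\subseteq W_t\subseteq\mathcal K_{\beta_{t+1}}(Y_t^+)\qquad\text{for all }t<r. \tag{5}$$

On this event, we prove by induction that
$$Y_t^-\cup\mathcal K_{\beta_0}(G)\subseteq\mathcal K_{\beta_t}(Y_t^+),\qquad|Y_t^+\setminus Y_t^-|\le2^{-t}|G|. \tag{6}$$
Both claims hold for $t=0$. If they hold for $t$, then (5) gives $Y_t^-\subseteq W_t\subseteq Y_t^+$. Thus $W_t$ splits $Y_t^+\setminus Y_t^-$ into two parts, and the smaller one becomes $Y_{t+1}^+\setminus Y_{t+1}^-$. This proves the second claim for $t+1$.

For the first claim, consider the two cases.

- In step 2, $\mathcal K_{\beta_t}(Y_t^+)$ is a $\beta_t$-closed subset of $Y_{t+1}^+=W_t$. It is therefore contained in $\mathcal K_{\beta_{t+1}}(Y_{t+1}^+)$, and the inner set is unchanged.
- In step 3, the new inner set $W_t$ contains $\mathcal K_{\beta_0}(G)$. By (5), it is contained in $\mathcal K_{\beta_{t+1}}(Y_{t+1}^+)$.

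Since $|G|<2^r$ and $\beta_r=\varepsilon$, (6) yields
$$Y_r^+\subseteq Y_r^-\subseteq\mathcal K_\varepsilon(Y_r^+).$$
So $Y_r^+$ is $\varepsilon$-closed. It contains $\mathcal K_{\beta_0}(G)$ by (6), and Lemma 1 applies. ∎

**Remark 2.** The bisection uses only the monotonicity (3). For finite state and input spaces, it applies with $G=\mathbb C$, $F(g,Y)=\{q:f(g,q)\notin Y_x\}$ and $r=\lfloor\log_2|G|\rfloor+1$, and no margin is needed.

### 3.2 Nearly Optimal Bounds for Parametric Uncertainty

**Theorem 2 (Parametric Uncertainty).** Let Assumptions 1 and 2 hold, and put $\Lambda=\ln(1/(\zeta\varepsilon\delta))$. A randomized algorithm solves the design problem with
$$N=O\!\left(\frac{\Lambda^2}{\zeta^3\varepsilon}\,(d\ell+\ln n_q+\Lambda)\sqrt{n_q\ell+\Lambda}\right)$$
samples. Its output is a finite union of boxes.

The algorithm and the proof are given in Appendix A. For a linear system with arbitrary dependence on $q$, the entries of $[A\ B]$ can serve as the parameters, with $n_q=nd$ and $L=\max\{1,2dR\}$. For fixed $\zeta$, the bound is then $\tilde O(d^2/\varepsilon)$.

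The next result is proved in Appendix B.

**Proposition 1 (Lower Bound).** Let $s\ge1$ be an integer, $\varepsilon\le1/8$, $\delta<1/14$, $\eta=1/8$ and $R=2$. There is a system of each of the following kinds for which every algorithm solving the design problem needs $N>s/(16\varepsilon)$:

(a) a linear system satisfying Assumptions 1 and 2, with $d=2s+1$, $n_q=1$ and $L=32s$;

(b) a scalar system satisfying Assumption 1, with $\ell=s+10$.

By (a), Theorem 2 is optimal up to logarithmic factors for fixed $n_q$ and $\zeta$. By (b), a dependence on $\ell$ cannot be avoided under Assumption 1.

### 3.3 SMPC Design without an Outer Bound

From now on, $f(x,u,q)=A(q)x+B(q)u$. To keep the online problem convex, we need a polytope.

**Corollary 1.** Let $\mathbb C$ be convex. Apply Theorem 1 or 2, under its assumptions, at risk $\varepsilon/(d+1)$, and let $\mathbb D$ be the convex hull of the output. With confidence $1-\delta$, $\mathbb D$ is an $\varepsilon$-invariant polytope that contains every $((1-\zeta)\varepsilon/(d+1),\eta)$-invariant set.

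*Proof.* By Carathéodory's theorem, each $z\in\mathbb D$ is a convex combination of $d+1$ points of the output. With probability at least $1-\varepsilon$, all their successors lie in $\mathbb D_x$. By linearity and convexity, the successor of $z$ then lies there as well. ∎

As in [1], the decision variable is a sequence $\mathbf v=(v_0,\dots,v_{T-1})$, the applied input is $u=Kx+v_0$, and the cost $J_T(x,\mathbf v)$ is quadratic and strictly convex in $\mathbf v$. Let $\mathbb F$ be a fixed polyhedron of pairs $(x,\mathbf v)$ on which
$$H_uu\le1,\qquad\mathbb P\{[H_x]_j(A(q)x+B(q)u)\le1\}\ge1-\varepsilon_j\quad\forall j. \tag{7}$$
The sampled constraints of [1] provide such a polyhedron with any prescribed confidence.

*Offline.* Set
$$\mathbb C=\{(x,Kx+v_0):(x,\mathbf v)\in\mathbb F\}\cap[-R,R]^d.$$
Construct $\mathbb D$ by Corollary 1, using samples independent of those that define $\mathbb F$.

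*Online.* At time $k$, solve the quadratic program
$$\min_{\mathbf v}\ J_T(x_k,\mathbf v)\quad\text{s.t.}\quad(x_k,\mathbf v)\in\mathbb F,\quad(x_k,Kx_k+v_0)\in\mathbb D, \tag{8}$$
and apply $u_k=Kx_k+v_0^*$.

### 3.4 Properties of the SMPC Algorithm

We assume that the event in Corollary 1 has occurred, and that the uncertainty acting on the plant is independent of the samples.

**Proposition 2 (Recursive Feasibility and Constraints).** Problem (8) is feasible exactly when $x_k\in\mathbb D_x$. Conditionally on any history for which it is feasible at time $k$, the applied input satisfies (7), and the problem is feasible at time $k+1$ with probability at least $1-\varepsilon$.

*Proof.* Every $(x,u)\in\mathbb D\subseteq\mathbb C$ extends to a point of $\mathbb F$, which gives the first statement. The second follows from (7), from $\varepsilon$-invariance, and from the independence of $q_k$ and the past. ∎

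A guarantee over infinite time also requires control of the size of rare jumps. Fix $\lambda\in(0,1)$ and construct $\mathbb D$ for the dynamics $f/\lambda$. Suppose that $0\in\mathbb D$ and that $0$ is interior to $\mathbb D_x$. Define
$$V(x)=\min\{c\ge0:x\in c\,\mathbb D_x\},\qquad\Gamma(q)=\max_{z\in\mathbb D}V(f(z,q)).$$
Replace $\mathbb D$ in (8) by $V(x_k)\mathbb D$, and let $\sigma$ be the first time at which $x_k\notin\mathbb D_x$.

**Proposition 3 (Convergence).** In this setting, suppose that for some $p>0$ the number $\alpha=(\varepsilon\,\mathbb E\,\Gamma^{2p})^{1/2}$ satisfies $\lambda^p+\alpha<1$. If $x_0\in\mathbb D_x$, the modified problem is feasible and (7) holds for all $k<\sigma$. Moreover,
$$\mathbb P\{\sigma<\infty\}\le\frac{\alpha\,V(x_0)^p}{1-\lambda^p-\alpha},$$
and $x_k\to0$ almost surely on $\{\sigma=\infty\}$.

*Proof.* For $k<\sigma$, we have $x_k\in V(x_k)\mathbb D_x$ and $V(x_k)\mathbb D\subseteq\mathbb D$. This gives feasibility and (7).

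By homogeneity, $V(x_{k+1})\le\Gamma(q_k)V(x_k)$, and the event $E_k=\{V(x_{k+1})>\lambda V(x_k)\}$ has conditional probability at most $\varepsilon$. The Cauchy–Schwarz inequality gives
$$\mathbb E\big[V(x_{k+1})^p\mathbf 1_{E_k}\mid\text{past}\big]\le\alpha V(x_k)^p.$$
Hence $a_k=\mathbb E[V(x_k)^p\mathbf 1_{\sigma>k}]$ satisfies $a_{k+1}\le(\lambda^p+\alpha)a_k$.

An exit at time $k+1$ requires both $E_k$ and $V(x_{k+1})>1$, so $\mathbb P\{\sigma=k+1\}\le\alpha a_k$. Summing over $k$ proves the bound. Finally, $\sum_ka_k<\infty$ implies $V(x_k)\to0$ almost surely on $\{\sigma=\infty\}$. Since $\mathbb D_x$ is bounded, $x_k\to0$. ∎

**Remark 3.** Theorems 1 and 2 do not require linearity. They therefore also cover parameters generated by a known filter driven by iid noise, another case raised in [1]. The filter state must be measured and appended to $x$, the augmented system must satisfy the assumptions, and the samples are those of the driving noise. The resulting set need not be convex.

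## 4 Conclusions and Future Work

For known Lipschitz dynamics, bounded constraints and iid uncertainty, probabilistically invariant sets can be constructed from a number of samples polynomial in the dimension. The sets are maximal up to a margin and a relative loss in risk. For linear systems, they replace the robust first-step constraint of [1] and give probabilistic recursive feasibility without a bound on the uncertainty.

The constructions use grids, so their running time and the number of facets of $\mathbb D$ can be exponential in the dimension. The constants have not been optimized. For arbitrary uncertainty, the exponent of $d$ in the sample complexity lies between one and four, and its value is open. It is also open whether the factor $\sqrt{n_q}$ in Theorem 2 is necessary.

## Appendix A: Proof of Theorem 2

Let $\mathcal A$ be the set of cells from Section 2.1. Let $\mu$ be the distribution of the cell containing $q$, and let $\hat\mu$ be its empirical version from $N$ samples. Every $F(g,Y)$ is a union of cells.

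### A.1 Randomized comparisons

The samples are accessed only through comparisons. A *comparison* of $E\subseteq\mathcal A$ with $c\in\mathbb R$ returns "above" with probability
$$\big(1+e^{-\gamma N(\hat\mu(E)-c)}\big)^{-1},$$
and "below" otherwise. One of the two outcomes is designated in advance as an *alarm*.

**Lemma 3.** Consider a procedure that makes at most $M$ comparisons, each determined by the earlier outcomes. Suppose that, for every sequence of outcomes, each cell belongs to the sets of at most $\kappa$ alarms. For $\theta,\tau\in(0,1/2]$, put
$$\nu=\ln\frac{14}{\delta\tau},\qquad\gamma=\frac\theta{8\sqrt{\nu(\kappa+\nu)}},$$
and let $N\ge2(\nu+\ln M)/(\gamma\tau)$. With probability at least $1-\delta$, all comparisons satisfy
$$\text{above}\ \Rightarrow\ e^\theta\mu(E)\ge c-\tau,\qquad\text{below}\ \Rightarrow\ e^{-\theta}\mu(E)\le c+\tau. \tag{9}$$

*Proof.* Let $\Pi$ be the sequence of outcomes.

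*Step 1: changing one sample.* Fix sample lists $S,S'$ that differ in one entry. In each comparison, the log-odds of an alarm under $S$ exceed those under $S'$ by some $s\in\{0,\pm\gamma\}$. We have $s\ne0$ only if $E$ contains one of the two differing entries. At most $2\kappa$ such comparisons produce alarms.

Consider one of these comparisons. Let $p$ be its alarm probability under $S$, and let $\chi$ be the alarm indicator. Its log-likelihood ratio is
$$\xi=s\chi+\ln(1-p+pe^{-s}).$$
Put $t=2\nu/\theta$, so that $t\ge1$ and $t\gamma\le1/4$, and put $y=t(1-e^{-s})$. Then $|y-ts|\le t\gamma^2$ and $|y|\le\frac54t\gamma<\frac12$. Therefore
$$\ln(1+y)\ge y-y^2\ge ts-3t^2\gamma^2.$$
Conditionally on the earlier outcomes, it follows that
$$\mathbb E_S\,e^{t\xi-3t^2\gamma^2\chi}=(1-p+pe^{-s})^t\big(1-p+pe^{ts-3t^2\gamma^2}\big)\le e^{-py}(1+py)\le1.$$

Comparisons with $s=0$ contribute nothing to the likelihood ratio. Iterating, the total log-likelihood ratio $\Xi$ satisfies $\mathbb E_Se^{t\Xi}\le e^{6\kappa t^2\gamma^2}\le e^\nu$. Markov's inequality gives $\Pr_S\{\Xi>\theta\}\le e^{-\nu}$. Hence, for every set $\mathcal T$ of outcome sequences,
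$$\Pr\nolimits_S\{\Pi\in\mathcal T\}\le e^\theta\Pr\nolimits_{S'}\{\Pi\in\mathcal T\}+e^{-\nu}. \tag{10}$$

*Step 2: accuracy on the samples.* Call a comparison *inaccurate* if it returns "above" while $\hat\mu(E)<c-\tau/2$, or "below" while $\hat\mu(E)>c+\tau/2$. The probability that some comparison is inaccurate is at most $Me^{-\gamma N\tau/2}\le e^{-\nu}$.

*Step 3: accuracy for $\mu$.* Let $\mathcal T$ be the set of sequences that violate the first implication in (9), and let $E^*$ be the set in the first violation. For fixed $\mu$, both $\mathbf 1_{\mathcal T}$ and $E^*$ are functions of $\Pi$.

Let $a_1$ be the first sampled cell, and form $S'$ by replacing it with an independent copy. Apply (10) to the event $\{\Pi\in\mathcal T,\ a_1\in E^*\}$ and average over $S,S'$. The samples are exchangeable, and the outcomes under $S'$ are independent of $a_1$. Thus
$$\mathbb E\big[\mathbf 1_{\mathcal T}\big(\hat\mu(E^*)-e^\theta\mu(E^*)\big)\big]\le e^{-\nu}.$$
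On $\mathcal T$, the difference in parentheses exceeds $\tau/2$ if no comparison is inaccurate, and it is always at least $-2$. Therefore
$$\tfrac\tau2\big(\Pr(\mathcal T)-e^{-\nu}\big)-2e^{-\nu}\le e^{-\nu},$$
which gives $\Pr(\mathcal T)\le7e^{-\nu}/\tau=\delta/2$.

For the second implication, define $\mathcal T$ and $E^*$ accordingly and exchange $S$ and $S'$ in (10). This gives $\mathbb E[\mathbf 1_{\mathcal T}(e^{-\theta}\mu(E^*)-\hat\mu(E^*))]\le e^{-\nu}$, and the same bound follows. ∎

### A.2 Estimating adaptively chosen events

Set
$$\theta=\frac\zeta{14},\quad J=\Big\lceil\log_2\frac1{\theta\varepsilon}\Big\rceil,\quad\tau=\frac{\theta\varepsilon}J,\quad w_0=\frac\tau{|\mathcal A|},\quad b=\Big\lceil\frac6{\theta^2}\ln\frac1{w_0}\Big\rceil.$$
Each cell $a$ has a weight $w(a)$, initially $w_0$, and a counter, initially zero. Its *level* is its counter divided by $b$, rounded down. Cells on level $J$ are retired. Weights and counters are kept from one estimate to the next.

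To estimate $\mu(F)$, process the levels $j=0,\dots,J-1$ in order, as follows.

1. Let $E$ be the set of cells of $F$ on level $j$. If $E$ is empty, go to the next level.
2. Compare $E$ with $e^{2\theta}w(E)+\tau$. The outcome "above" is an alarm. If it occurs, multiply the weights in $E$ by $e^\theta$ and go to step 5.
3. Compare $E$ with $e^{-2\theta}w(E)-\tau$. The outcome "below" is an alarm. If it occurs, multiply the weights in $E$ by $e^{-\theta}$ and go to step 5.
4. Record $w(E)$ and go to the next level.
5. Increase all counters in $E$ by one. Reset to $w_0$ the weight of each cell that changes level. Return to step 1.

The estimate $\tilde\mu(F)$ is the sum of the recorded values.

Each cell takes part in at most $\kappa=bJ$ alarms. While a level is being processed no cell enters it, so $E$ is empty after at most $b$ alarms. One estimate therefore uses at most $2bJ$ comparisons.

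**Lemma 4.** If all comparisons satisfy (9), then every estimate satisfies
$$\mu(F)\le e^{3\theta}\big(\tilde\mu(F)+4\theta\varepsilon\big),\qquad\tilde\mu(F)\le e^{3\theta}\big(\mu(F)+2\theta\varepsilon\big). \tag{11}$$

*Proof.* We first bound the mass of the retired cells. Give each cell the potential
$$\phi(a)=\mu(a)\ln\frac{\mu(a)}{w(a)}-\mu(a)+w(a)\ge0.$$
By (9), an alarm in step 2 implies $\mu(E)\ge e^\theta w(E)$. The multiplication then changes the potential of $E$ by
$$-\theta\mu(E)+(e^\theta-1)w(E)\le(1-\theta-e^{-\theta})\mu(E)\le-\tfrac{\theta^2}3\mu(E).$$
An alarm in step 3 implies $w(E)\ge e^\theta\mu(E)$, and the change is
$$\theta\mu(E)-(1-e^{-\theta})w(E)\le(1+\theta-e^\theta)\mu(E)\le-\tfrac{\theta^2}3\mu(E).$$

Let $m_j$ be the mass of the cells that ever reach level $j$. Their potentials on entering that level sum to at most $m_j\ln(1/w_0)+\tau$. Each cell that reaches level $j+1$ has taken part in $b$ alarms on level $j$. Since potentials are nonnegative,
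$$\tfrac{\theta^2}3\,b\,m_{j+1}\le m_j\ln(1/w_0)+\tau.$$
As $\ln(1/w_0)\ge1$, this gives $m_{j+1}\le(m_j+\tau)/2$. Hence $m_J\le2^{-J}+\tau\le2\theta\varepsilon$.

When $w(E)$ is recorded, neither comparison has produced an alarm. By (9),
$$\mu(E)\le e^{3\theta}(w(E)+2\tau),\qquad w(E)\le e^{3\theta}(\mu(E)+2\tau).$$
The at most $J$ recorded sets partition the cells of $F$ that are not retired. Summing over them and adding the retired mass proves (11). ∎

### A.3 The algorithm

Start with $Y=G$. Scan its points, and delete the first $g$ for which
$$\tilde\mu(F(g,Y))>(1-\zeta/2)\varepsilon.$$
Restart the scan after each deletion. Stop when a scan deletes nothing, and return $Y\oplus h\mathbb B$.

At most $|G|^2$ estimates are made, so Lemma 3 applies with $M=2bJ\,4^{d\ell}$ and $\kappa=bJ$. With confidence $1-\delta$, (11) then holds throughout. In the last scan, every remaining point satisfies
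$$\mu(F(g,Y))\le e^{3\theta}(1-\zeta/2+4\theta)\varepsilon\le e^{7\theta-\zeta/2}\varepsilon=\varepsilon.$$
So the final set is $\varepsilon$-closed. On the other hand, $\mu(F)\le(1-\zeta)\varepsilon$ implies
$$\tilde\mu(F)\le e^{3\theta}(1-\zeta+2\theta)\varepsilon\le(1-\zeta/2)\varepsilon,$$
because $e^{-3\theta}(1-\zeta/2)\ge1-\zeta/2-3\theta$ and $5\theta\le\zeta/2$. By (3) and induction, no point of $\mathcal K_{(1-\zeta)\varepsilon}(G)$ is deleted. Lemma 1 now gives both design requirements.

It remains to count samples. The numbers $J$, $\nu$ and $\ln(1/\tau)$ are $O(\Lambda)$, and $b=O(\zeta^{-2}(n_q\ell+\Lambda))$. Consequently,
$$\frac1\gamma=O\Big(\frac{\Lambda\sqrt{n_q\ell+\Lambda}}{\zeta^2}\Big),\qquad\frac1\tau=O\Big(\frac\Lambda{\zeta\varepsilon}\Big),\qquad\nu+\ln M=O(d\ell+\ln n_q+\Lambda).$$
Substituting into the sample size of Lemma 3 proves Theorem 2. ∎

## Appendix B: Proof of Proposition 1

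We use the standard learning-theoretic device of hiding information in rare outcomes. The uncertainty takes values in $\mathbb Q_0=\{0,\dots,2s\}$. Let $U$ contain one element of each pair $\{2i-1,2i\}$. Let $\mathbb P_U$ put mass $8\varepsilon/s$ on each element of $U$ and the remaining mass on $0$.

Both systems are autonomous, with $\mathbb C=[-2,2]^d$. For each $U$, they have a state $x^U$ with two properties:

- $x^U$ lies in a set that is $(0,1/8)$-invariant under $\mathbb P_U$.
- $f(x^U,q)\notin\mathbb C$ for all $q\in\{1,\dots,2s\}\setminus U$.

For (a), index the coordinates by $0,\dots,2s$, and let $e_0$ be the first unit vector. Put $f(x,0)=0$ and $f(x,q)=4[x]_qe_0$ for $q\ge1$. Let $x^U$ be the indicator vector of $\{1,\dots,2s\}\setminus U$. The invariant set is the box with $|[x]_i|\le1/8$ for $i\in U$ and $|[x]_i|\le1$ otherwise. After relabeling $q$ as $q/(2s)$ and setting $f=0$ for all other real values, Assumption 2 holds with $L=32s$.

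For (b), take distinct points $x^U\in[1/2,1]$ with spacing $2^{-s-1}$. Put $f(x^U,q)=0$ if $q\in U\cup\{0\}$, and $f(x^U,q)=4$ otherwise. Put $f(x,q)=0$ for $x\le1/4$, interpolate linearly, and extend by a constant to the right. Then $L=2^{s+3}$ is a Lipschitz constant, and the invariant set is $[-1/4,1/4]\cup\{x^U\}$.

Now draw $U$ uniformly and run an algorithm on $N$ samples from $\mathbb P_U$. Draw $U'$ independently from the conditional distribution of $U$ given the samples. The output has the same joint distribution with $U'$ as with $U$. With probability at least $1-2\delta$, it is therefore $\varepsilon$-invariant under $\mathbb P_U$ and contains $x^{U'}$. On this event $\mathbb P_U(U\setminus U')\le\varepsilon$, that is, $|U\setminus U'|\le s/8$.

Suppose that $N\le s/(16\varepsilon)$. Each pair is then unobserved with probability at least $1-8\varepsilon N/s\ge1/2$. On an unobserved pair, $U$ and $U'$ differ with probability $1/2$. Hence $\mathbb E|U\setminus U'|\ge s/4$. Since $|U\setminus U'|\le s$, it exceeds $s/8$ with probability at least $1/7>2\delta$, a contradiction. ∎
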